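# SECOND-ORDER LIMIT POINTS OF THE RIEMANNIAN NONMONOTONE LINE SEARCH WITH PERTURBED GRADIENTS: A DETERMINISTIC RULE AND SHARP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iannazzo and Porcelli proved that gradient-related Riemannian algorithms with nonmonotone line-search have only stationary limit points, if the initial level set is compact. We give a deterministic rule that tilts the negative gradient $-g$ by $\eta\|g\|$ in recurring blocks of iterations, where $\eta>0$ is arbitrarily small. With this rule, the Hessian is positive semidefinite at every limit point of every nonterminating run. The result holds for all smooth cost functions, all starting points and all trial step-lengths in a fixed positive interval, with no compactness and no extra gradient evaluations. If arbitrary trial steps, chosen after the direction, must be accommodated, then no deterministic first-order rule achieves this with tilts of size $o(\|g\|)$ prescribed as a function of $\|g\|$ (for Armijo constants below $1/2$). For random perturbations of the gradient on compact level sets, again with arbitrary trial steps, the exact threshold is $\|g\|^2$.

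*Key words.* Riemannian optimization; nonmonotone line-search; Barzilai-Borwein algorithm; strict saddle; second-order stationary point.

## 1. Introduction

The nonmonotone line-search of Grippo, Lampariello and Lucidi [7] is the usual way to make the Barzilai-Borwein (BB) method globally convergent ([3, 20]). Iannazzo and Porcelli [8] extended it to the problem

$$\min_{x\in\mathcal M} f(x), \tag{1.1}$$

where $f$ is smooth and $\mathcal M$ is a Riemannian manifold. Their main result [8, Theorem 3.1] allows any gradient-related directions and any trial step-lengths in an interval $[a,b]\subset(0,\infty)$. It states that, if the initial level set is compact, every limit point is stationary.

Later work on nonmonotone methods has established convergence of the whole sequence under the Kurdyka-Łojasiewicz property ([18, 9, 11]) and, in Euclidean spaces, has removed the boundedness of the iterates ([9]). These conclusions are of first order. The limit may be a *strict saddle*, that is, a stationary point at which the Hessian has a negative eigenvalue. The other stationary points are called *second-order stationary*.

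There are three main approaches to excluding strict saddles.

- One can search for negative curvature. This is done with the Hessian, as in the nonmonotone method of [6], with additional gradient evaluations ([22]), or by polling a dense set of directions ([1]).
- One can discard a null set of starting points. This works for constant step-lengths ([12]), for certain predetermined schedules ([15]), and for a modified monotone Armijo rule whose step-length stabilizes ([14]). These results exclude a strict saddle as the limit, but not as a limit point.
- One can add noise ([17, 10, 5]). In these works the step-lengths are prescribed in advance.

To our knowledge, no published result gives second-order limit points using only the gradients at the iterates, with step-lengths as free as those in [8].

Our first contribution is such a result, with no randomness and no exceptional set of starting points. We insert into a gradient-related algorithm recurring blocks of iterations, called *probes*, whose directions lie within $\eta\|g_k\|$ of the negative gradient $-g_k$. A probe stores one auxiliary tangent vector. We prove that, unless an iterate is exactly stationary, every limit point is second-order stationary. The saddles may be degenerate or nonisolated, and the level set need not be compact.

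Secondly, we show that the size of the tilt is optimal. Consider any deterministic first-order rule that deviates from $-g_k$ by at most $\varphi(\|g_k\|)$, where $\liminf_{t\to0}\varphi(t)/t=0$. If $a<b$ and the Armijo constant is below $1/2$, the rule converges to a strict saddle for some smooth $f$ and some admissible trial steps.

Thirdly, we find the corresponding threshold for random perturbations. On a compact level set, noise of radius $\rho(\|g_k\|)$, with $\rho$ in a natural monotonicity class, almost surely gives second-order limit points for nonterminating runs if $\rho(t)/t^2\to\infty$ as $t\to0$. If this ratio is bounded, suitable trial steps drive an open set of starting points to a strict saddle. The proof rests on a deterministic fact: the line-search prevents the gradient norms from growing exponentially over long stretches.

Section 2 fixes the notation, and Section 3 contains the main theorem. The deterministic lower bound is proved in Section 4 and the random threshold in Section 5. Section 6 applies the results to the Riemannian BB method, and Section 7 concludes.

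## 2. Preliminaries on Riemannian optimization

We use the language of [2]. Throughout, $\mathcal M$ is a finite-dimensional Riemannian manifold, $f:\mathcal M\to\mathbb R$ is smooth, and $R$ is a smooth retraction defined on the whole tangent bundle. We denote by $g_k$ and $H_k$ the Riemannian gradient and Hessian of $f$ at $x_k$.

Fix $\sigma,\gamma\in(0,1)$, an integer $M\geqslant1$ and $0<a\leqslant b$. A *run* is an infinite sequence

$$x_{k+1}=R_{x_k}(\alpha_kd_k),\qquad d_k\in T_{x_k}\mathcal M,$$

that satisfies the following assumptions, taken from [8].

(a) $\langle g_k,d_k\rangle<0$ for all $k$.

(b) Along any subsequence converging to a nonstationary point, $d_k$ is bounded and $\limsup\langle g_k,d_k\rangle<0$.

(c) Along any subsequence converging to a stationary point, $d_k\to0$.

(d) $\alpha_k=\sigma^{h_k}\lambda_k$, where the *trial step* $\lambda_k\in[a,b]$ is arbitrary and $h_k$ is the least nonnegative integer such that

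$$f(R_{x_k}(\alpha_kd_k))\leqslant W_k+\gamma\alpha_k\langle g_k,d_k\rangle,\qquad W_k:=\max_{\max\{0,k-M+1\}\leqslant j\leqslant k}f(x_j). \tag{2.1}$$

In [8], (c) is required only along a further subsequence, which is equivalent. By (a), no iterate of a run is stationary. By (2.1), the sequence $W_k$ is nonincreasing, so the run stays in $\mathcal M^{(x_0)}:=\{x:f(x)\leqslant f(x_0)\}$.

Let $\mathcal T_k$ be the parallel transport along the curve $c_k(t)=R_{x_k}(t\alpha_kd_k)$, $t\in[0,1]$. As in the BB method, set

$$s_k=\mathcal T_k(\alpha_kd_k),\qquad y_k=g_{k+1}-\mathcal T_kg_k .$$

The maps $\mathcal T_k$ are isometries, and we use them to identify all the spaces $T_{x_k}\mathcal M$. Thus we write $s_k=\alpha_kd_k$ and $y_k=g_{k+1}-g_k$. The *length* of a set of steps is the sum of the corresponding norms $\|s_k\|$.

**LEMMA 2.1.** *Let $U\subset\mathcal M$ be compact and let $D>0$. There exists $L$ such that, if $x_l\in U$ and $\|s_l\|\leqslant D$ for $k\leqslant l\leqslant j$, then*

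$$\operatorname{dist}(x_j,x_{j+1})\leqslant L\|s_j\|,\qquad \|y_j\|\leqslant L\|s_j\|, \tag{2.2}$$

$$\|y_j-H_ks_j\|\leqslant L\|s_j\|\sum_{l=k}^j\|s_l\|. \tag{2.3}$$

*Proof.* The vectors $\alpha_ld_l$ lie in a fixed compact subset of the tangent bundle. Hence the curves $c_l$ lie in a fixed compact set, with speed $O(\|s_l\|)$ and covariant acceleration $O(\|s_l\|^2)$. In a parallel frame along $c_k,\dots,c_j$ we therefore have

$$c_j'(t)=s_j+O(\|s_j\|^2),\qquad \operatorname{Hess}f(c_j(t))=H_k+O\Big(\sum_{l=k}^j\|s_l\|\Big).$$

The estimates follow from the bound on the speed and from $y_j=\int_0^1\operatorname{Hess}f(c_j(t))\,c_j'(t)\,dt$. □

## 3. Nonmonotone line-search with probes

No choice of trial steps can exclude strict saddles for all starting points if $d_k=-g_k$, since the iterates may be confined to an invariant subspace. We therefore tilt the direction. Fix $\eta\in(0,1]$. Given a nonzero $\xi\in T_{x_k}\mathcal M$, set

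$$d_k=-g_k-\eta\|g_k\|\,e,\qquad e=\begin{cases}\xi/\|\xi\|&\text{if }\langle g_k,\xi\rangle\geqslant0,\\ -\xi/\|\xi\|&\text{otherwise.}\end{cases} \tag{3.1}$$

Since $\langle g_k,e\rangle\geqslant0$, we have

$$\langle g_k,d_k\rangle\leqslant-\|g_k\|^2,\qquad \|d_k\|\leqslant2\|g_k\|,\qquad \langle s_k,e\rangle\leqslant-\tfrac\eta2\|s_k\|. \tag{3.2}$$

Fix also continuous vector fields $X_1,\dots,X_N$ such that $\sum_i\langle X_i(x),v\rangle^2=\|v\|^2$ for all $x$ and all $v\in T_x\mathcal M$. In particular, $\|X_i\|\leqslant1$. For a Riemannian submanifold of $\mathbb R^N$ one can project the coordinate vectors onto the tangent spaces. Such fields therefore always exist, by Nash's embedding theorem.

**Algorithm 1** (Probe). *The data are the current iterate $x_k$, an index $i\in\{1,\dots,N\}$ and a shift $\mu>0$. Set $\xi=X_i(x_k)$ and $\ell=0$. While $\|\xi\|\geqslant1/(2\sqrt N)$ and $\ell\leqslant\mu$, repeat the following steps.*

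1. *Compute $x_{k+1}$ with the direction (3.1), any trial step in $[a,b]$, and the line-search (2.1).*
2. *Transport $\xi$ to $x_{k+1}$. Set $r=y_k+\mu s_k$ and add $\|s_k\|$ to $\ell$.*
3. *If $|\langle r,\xi\rangle|>\frac\mu2|\langle s_k,\xi\rangle|$, make a cut, that is, replace $\xi$ by $\xi-\langle r,\xi\rangle r/\|r\|^2$.*
4. *Increase $k$ by one.*

The $m$-th probe, for $m=1,2,\dots$, uses the index $i_m\equiv m\pmod N$ and the shift $\mu_m=t_m/(1-t_m)$, where $t_m$ is the fractional part of $m\sqrt2$. An irrational rotation of the circle visits each open arc with bounded gaps. Applying this to the rotation by $N\sqrt2$ gives the following property.

(R) For each $i$ and each nonempty open interval $I\subset(0,\infty)$ there exists $P$ such that any $P$ consecutive integers $m\geqslant1$ include one with $i_m=i$ and $\mu_m\in I$.

A probe may contain no step. However, $N$ consecutive probes at the same point cannot all be empty, because $\sum_i\|X_i\|^2\geqslant1$. Iterations outside the probes are called *ordinary*, and their directions are restricted only by (a)-(c).

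We can now state the main result.

**THEOREM 3.1.** *Every limit point of a run satisfying (a)-(d) is stationary. Suppose in addition that:*

*(e) the probes are performed in the order $m=1,2,\dots$; each is preceded by a finite, possibly empty, gap of ordinary iterations, which begins at $x_0$ or at the end of the previous probe; and the length of the $m$-th gap tends to zero as $m\to\infty$.*

*Then the Hessian of $f$ is positive semidefinite at every limit point of the run.*

The proof is divided into three lemmas. The first one is [8, Theorem 3.1] without compactness; compare [9] for Euclidean proximal gradient methods.

**LEMMA 3.2.** *Every limit point of a run is stationary. Consequently, for any compact $U\subset\mathcal M$, we have $\|g_k\|\to0$ and $\|s_k\|\to0$ along the indices $k$ with $x_k\in U$.*

*Proof.* Let $x_k\to z$ for $k\in K$. Then $W_k$ decreases to a finite limit $W_\infty$. By (b) and (c), the sequence $\{d_k\}_{k\in K}$ is bounded, so $\{x_{k+1}\}_{k\in K}$ is relatively compact.

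If $z$ is stationary, (c) gives $x_{k+1}\to z$ for $k\in K$.

If $z$ is not stationary, there are $\varepsilon,C>0$ such that, for large $k\in K$, we have $\langle g_k,d_k\rangle\leqslant-\varepsilon$ and

$$f(R_{x_k}(\alpha d_k))\leqslant f(x_k)+\alpha\langle g_k,d_k\rangle+C\alpha^2\|d_k\|^2,\qquad 0\leqslant\alpha\leqslant b. \tag{3.3}$$

Hence $\alpha_k$ is bounded away from zero on $K$, and (2.1) gives $\limsup_{k\in K}f(x_{k+1})<W_\infty$.

Now suppose that a limit point $z_0$ is not stationary. Choose $K$ so that $x_{k+j}\to z_j$, for $k\in K$ and $j=0,\dots,M$. Then $f(z_1)<W_\infty$. In both cases above, $f(z_j)<W_\infty$ implies $f(z_{j+1})<W_\infty$. Thus $W_{k+M}\to\max_{1\leqslant j\leqslant M}f(z_j)<W_\infty$, a contradiction.

The last assertion follows from the compactness of $U$ and from (c). □

In the next two lemmas $U$ is compact, $L$ is given by Lemma 2.1 with $D=1$, and

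$$F(\mu):=1+\frac{16(L+\mu)^2}{\mu^2\eta^2}\log(4N).$$

**LEMMA 3.3.** *Consider consecutive steps of a probe with shift $\mu$. Suppose that all the iterates involved lie in $U$ and have gradient norm at most $G\leqslant1/(2b)$. Then these steps include at most $F(\mu)$ cuts. Their length is at most $\omega(G)$, where $\omega$ is independent of $\mu$ and $\omega(G)\to0$ as $G\to0$. Moreover, a probe cannot continue forever inside $U$.*

*Proof.* By (3.2), each step satisfies $\|s_k\|\leqslant2bG\leqslant1$. At a cut, (3.2) and (2.2) give

$$|\langle r,\xi\rangle|>\frac{\mu\eta}{4}\|s_k\|\,\|\xi\|,\qquad \|r\|\leqslant(L+\mu)\|s_k\|. \tag{3.4}$$

So a cut multiplies $\|\xi\|^2$ by at most $1-\mu^2\eta^2/(16(L+\mu)^2)$. Before each step we have $1/(4N)\leqslant\|\xi\|^2\leqslant1$. Hence there are at most $F(\mu)$ cuts.

At a step without a cut, with $e$ as in (3.1),

$$\langle y_k,e\rangle=\langle r,e\rangle-\mu\langle s_k,e\rangle\geqslant\frac\mu2|\langle s_k,e\rangle|\geqslant\frac{\mu\eta}4\|s_k\|.$$

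Therefore the slope $p_k=|\langle g_k,\xi\rangle|/\|\xi\|$ satisfies

$$p_{k+1}\geqslant p_k+\frac{\mu\eta}4\|s_k\|. \tag{3.5}$$

Since $0\leqslant p_k\leqslant G$, a string of steps without cuts has length at most $4G/(\mu\eta)$. There are at most $F(\mu)+1$ such strings. Taking into account also the test $\ell\leqslant\mu$, the total length is at most

$$\omega(G):=\sup_{\mu>0}\ \min\Big\{\mu+2bG,\ (F(\mu)+1)\Big(2b+\frac4{\mu\eta}\Big)G\Big\}.$$

Given $\varepsilon>0$, use the first bound for $\mu\leqslant\varepsilon$ and the second for $\mu>\varepsilon$. As $F$ is decreasing, we get $\limsup_{G\to0}\omega(G)\leqslant\varepsilon$.

Finally, suppose that a probe continues forever inside $U$. Then $\|g_k\|\to0$ by Lemma 3.2, so the probe makes finitely many cuts. By (3.5), $p_k$ is then eventually positive and increasing. This is impossible, since $p_k\leqslant\|g_k\|$. □

**LEMMA 3.4.** *Suppose that an entire probe, started at $x_k$ with index $i$ and shift $\mu$, satisfies the hypotheses of Lemma 3.3 and has length $\ell\leqslant\mu$. Then, for every unit vector $v\in T_{x_k}\mathcal M$,*

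$$|\langle X_i(x_k),v\rangle|\leqslant\frac1{2\sqrt N}+\frac{4F(\mu)}{\mu\eta}\big(\|H_kv+\mu v\|+L\ell\big). \tag{3.6}$$

*Proof.* Transport $v$ along with $\xi$. The product $\langle\xi,v\rangle$ changes only at cuts, each time by at most $|\langle r,v\rangle|/\|r\|$. At a cut in step $j$, (3.4) gives $\|r\|>\mu\eta\|s_j\|/4$. By (2.3) and the symmetry of $H_k$,

$$|\langle r,v\rangle|=|\langle y_j-H_ks_j,v\rangle+\langle s_j,H_kv+\mu v\rangle|\leqslant\|s_j\|\big(L\ell+\|H_kv+\mu v\|\big).$$

There are at most $F(\mu)$ cuts. Since $\ell\leqslant\mu$, the probe ends with $\|\xi\|<1/(2\sqrt N)$, and (3.6) follows. □

*Proof* (of Theorem 3.1). The first assertion is Lemma 3.2. For the second, let $x_k\to x_*$ for $k\in K$, and let $U$ be a compact ball with center $x_*$ and radius $2\delta$. Call each probe and each gap a *stage*.

For $k\in K$, follow the stage in progress from $x_k$ onwards. As long as its iterates remain in $U$, the length covered is bounded by a quantity that tends to zero as $k\to\infty$. For a probe this follows from Lemmas 3.2 and 3.3, and for a gap from (e).

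Single steps from points of $U$ tend to zero. So, for large $k$, the iterates cannot leave $U$ without first visiting a point of $U$ at distance greater than $\delta$ from $x_*$. The length bound and (2.2) exclude such a visit. Hence, for large $k\in K$, the stage remains in $U$ and ends, and its last point tends to $x_*$.

Repeating this argument, we find that, for each fixed $P$, the first $P$ probes started after $x_k$ lie in $U$ for large $k\in K$. Their starting points tend to $x_*$ and their lengths tend to zero.

Suppose now that $\operatorname{Hess}f(x_*)v_*=-\mu_*v_*$, with $\mu_*>0$ and $\|v_*\|=1$. Choose $i$ such that $|\langle X_i(x_*),v_*\rangle|\geqslant1/\sqrt N$, and extend $v_*$ to a continuous unit vector field near $x_*$. By (R) and a diagonal argument, there is a sequence of probes in $U$, all with index $i$, whose starting points tend to $x_*$, whose shifts tend to $\mu_*$, and whose lengths and gradient norms tend to zero. Passing to the limit in (3.6) gives $1/\sqrt N\leqslant1/(2\sqrt N)$, a contradiction. □

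Some comments on the hypotheses and on the cost may be useful.

By (3.2), the directions of the probes satisfy (a)-(c) whenever $g_k\neq0$. Probes can therefore be inserted into the algorithms covered by [8], in the manner of spacer steps [4].

If $\mathcal M^{(x_0)}$ is compact, the condition on the gaps holds whenever the number of iterations in a gap is bounded. If the run has finite length, the probes may be arbitrarily rare.

A probe uses only the gradients at the iterates and forms no matrix. Only the scalar $\mu$ is swept densely. The cuts are Kaczmarz projections, and the way they are counted is borrowed from the relaxation method [13].

## 4. A lower bound for deterministic rules

Theorem 3.1, with $d_k=-g_k$ in the ordinary iterations, gives a rule with $\|d_k+g_k\|\leqslant\eta\|g_k\|$ for any prescribed $\eta>0$. We now show that this order cannot be improved.

By a *deterministic first-order rule* we mean any map that computes $d_k$ from $x_0,\dots,x_k$, the gradients at these points, the function values computed so far, and $\lambda_0,\dots,\lambda_{k-1}$. The trial step $\lambda_k$ is chosen after the direction.

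**THEOREM 4.1.** *Let $\mathcal M=\mathbb R^2$, $R_x(v)=x+v$, $a<b$ and $\gamma<1/2$. Let $\varphi\geqslant0$ satisfy $\liminf_{t\to0^+}\varphi(t)/t=0$. For every deterministic first-order rule with $\|d_k+g_k\|\leqslant\varphi(\|g_k\|)$, there exist a smooth $f$ with compact level sets and trial steps $\lambda_k\in[a,b]$ such that the iterates from $x_0=0$ satisfy (a)-(d) and converge to a nondegenerate strict saddle.*

The function is built while the rule runs, as with the resisting oracles of [16]. For a unit vector $e\in\mathbb R^2$, let $A(e)=2ee^T-I$. This matrix has eigenvalues $1$ and $-1$.

**LEMMA 4.2.** *Let $0<\delta\leqslant1/10$, let $g=re$ with $r>0$ and $\|e\|=1$, and let $\|d+g\|\leqslant\delta r$. For every sufficiently small $r'>0$ there exist $\lambda$ and a unit vector $e'$ such that*

$$|\lambda-1|\leqslant2\delta,\qquad \|e'-e\|\leqslant4\delta,\qquad g+\lambda A(e')d=r'e'.$$

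*Proof.* For $|\lambda-1|\leqslant2\delta$, set $z=g-\lambda d$. Then $\|z-2g\|\leqslant4\delta r$, so $e'=z/\|z\|$ is defined and $\|e'-e\|\leqslant4\delta$. The vectors $g$ and $\lambda d$ have the same component orthogonal to $e'$, and $A(e')$ reverses that component. Hence

$$g+\lambda A(e')d=\langle g+\lambda d,e'\rangle e'=\frac{r^2-\lambda^2\|d\|^2}{\|z\|}\,e'.$$

The coefficient is continuous in $\lambda$. It vanishes at $r/\|d\|\in(1-2\delta,1+2\delta)$ and is positive for smaller $\lambda$. So it takes all sufficiently small positive values. □

*Proof* (of Theorem 4.1). Dividing $f$ and $d_k$ by a positive constant, and multiplying $\lambda_k$ by the same constant, leaves the iterates unchanged and preserves the hypothesis on $\varphi$. So we may assume $a<1<b$. Fix $0<\delta\leqslant\min\{1/10,1-2\gamma\}$ with $[1-2\delta,1+2\delta]\subset[a,b]$. Let $\chi$ be smooth, with compact support in the open unit ball and equal to $1$ on the ball of radius $1/2$.

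We construct points $x_k$, unit vectors $e_k$, numbers $r_k>0$ and smooth functions $f_k$. Set $\tau_0=1$, $\tau_{k+1}=r_k/2$ and $\delta_k=\delta\tau_k^k$, and let $B_k$ be the open ball of radius $\tau_k$ about $x_k$. We maintain two properties:

(i) $f_k$ is quadratic on $B_k$ with Hessian $A(e_k)$, and $g_k:=\nabla f_k(x_k)=r_ke_k$;

(ii) $r_k\leqslant\delta\tau_k$ and $\varphi(r_k)\leqslant\delta_kr_k$.

For $k=0$, choose $r_0$ satisfying (ii), any $e_0$, and a coercive $f_0$ satisfying (i).

At step $k$, the rule returns $d_k$ with $\|d_k+g_k\|\leqslant\delta_kr_k$. There are arbitrarily small $r_{k+1}$ satisfying (ii). For one of them, Lemma 4.2 with $\delta_k$ in place of $\delta$ provides $\lambda_k\in[a,b]$ and $e_{k+1}$. Set $s_k=\lambda_kd_k$, $x_{k+1}=x_k+s_k$ and $f_{k+1}=f_k+\psi_k$, where

$$\psi_k(x)=\tfrac12\,\chi\Big(\frac{x-x_k}{\tau_k}\Big)\,(x-x_k)^T\big(A(e_{k+1})-A(e_k)\big)(x-x_k).$$

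We have $r_k/2\leqslant\|s_k\|\leqslant2r_k$. Hence $B_{k+1}$ does not contain $x_k$, and it lies in the ball of radius $\tau_k/2$ about $x_k$. On that ball $f_{k+1}$ is quadratic with Hessian $A(e_{k+1})$. Thus

$$\nabla f_{k+1}(x_{k+1})=g_k+A(e_{k+1})s_k=r_{k+1}e_{k+1},$$

which gives (i) for $k+1$. Moreover, $\psi_k$ and its gradient vanish at $x_0,\dots,x_k$. So the data already given to the rule are unchanged.

Since $\|A(e_{k+1})-A(e_k)\|\leqslant16\delta_k$, the derivatives of $\psi_k$ of order $m$ are bounded by $C_m\tau_k^{k+2-m}$. As $\tau_k\leqslant20^{-k}$, the series $f=f_0+\sum_k\psi_k$ converges uniformly together with all its derivatives. Hence $f$ is smooth and coercive, and it agrees with $f_k$ to first order at $x_0,\dots,x_k$.

It remains to check that each trial step is accepted. We have $-\langle g_k,s_k\rangle\geqslant r_k\|s_k\|/2$ and $r_{k+1}\leqslant\delta r_k/2$. Since $f_{k+1}$ is quadratic between $x_k$ and $x_{k+1}$,

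$$f(x_{k+1})-f(x_k)=\tfrac12\langle g_k+g_{k+1},s_k\rangle\leqslant\tfrac{1-\delta}2\langle g_k,s_k\rangle\leqslant\gamma\langle g_k,s_k\rangle .$$

So $\{x_k\}$ is the sequence generated on $f$, and (a)-(d) hold. It converges to a stationary point whose Hessian is $\lim_kA(e_k)$, with eigenvalues $1$ and $-1$. □

## 5. Random perturbations of the gradient

Random perturbations can be much smaller than deterministic ones. Let $\rho:(0,\infty)\to(0,\infty)$ be such that

$$\rho\text{ is nondecreasing},\qquad \rho(t)/t^2\text{ is nonincreasing},\qquad \rho(t)\leqslant t/2. \tag{5.1}$$

An example is $\rho(t)=\frac12\min\{t,t^p\}$ with $1\leqslant p\leqslant2$. We use the line-search (d) with the directions

$$d_k=-g_k+\rho(\|g_k\|)\,\zeta_k. \tag{5.2}$$

Let $\{\mathcal F_k\}$ be a filtration such that $x_k$ is $\mathcal F_k$-measurable, while $\zeta_k$ and $\lambda_k\in[a,b]$ are $\mathcal F_{k+1}$-measurable. We assume that, conditionally on $\mathcal F_k$, the vector $\zeta_k$ is uniform in the unit ball of $T_{x_k}\mathcal M$. As in Section 4, the trial step may depend on the direction.

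**THEOREM 5.1.** *Let $\rho$ satisfy (5.1).*

*(i) Suppose that $\rho(t)/t^2\to\infty$ as $t\to0^+$ and that $\mathcal M^{(x_0)}$ is compact. Then, almost surely, either some iterate is stationary or every limit point is second-order stationary.*

*(ii) Suppose that $\rho(t)/t^2$ is bounded and that $a<b$. Then there exist a smooth $f:\mathbb R^2\to\mathbb R$ with compact level sets, a choice $\lambda_k\in\{a,b\}$ depending only on $x_k$, and a nonempty open set of starting points such that, with $R_x(v)=x+v$, every realization converges to a nondegenerate strict saddle.*

We need two deterministic lemmas. They concern runs for which $\mathcal M^{(x_0)}$ is compact and

$$\langle g_k,d_k\rangle\leqslant-c_1\|g_k\|^2,\qquad \|d_k\|\leqslant c_2\|g_k\|, \tag{5.3}$$

with constants $c_1,c_2>0$. For such runs, $\|g_k\|\to0$ by Lemma 3.2. Inequality (3.3) holds for all $k$ with a single constant, so $\alpha_k\geqslant\bar\alpha$ for some $\bar\alpha>0$. By (2.1) and (2.2), there are $c,C>0$ such that

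$$f(x_{k+1})\leqslant W_k-c\|g_k\|^2,\qquad \operatorname{dist}(x_k,x_{k+1})\leqslant C\|g_k\|,\qquad \|g_{k+1}\|\leqslant C\|g_k\|. \tag{5.4}$$

**LEMMA 5.2.** *For each such run and each $\theta>1$ there exists $\kappa\geqslant1$ such that*

$$\|g_{k+j}\|\leqslant\kappa\,\theta^j\|g_k\|\qquad\text{for all }k,j\geqslant0.$$

*Proof.* Otherwise there are indices $k_i\to\infty$ such that $\sup_j\theta^{-j}\|g_{k_i+j}\|/\|g_{k_i}\|\to\infty$. We may assume that $x_{k_i}$ tends to a stationary point $x_*$.

Let $H=\operatorname{Hess}f(x_*)$ and $q(v)=\frac12\langle Hv,v\rangle$. Diagonalizing $H$, we find $\nu>0$ such that $\|Hv\|^2\geqslant\nu|q(v)|$ for all $v$. The divergence above persists if $\theta$ is decreased, so we may assume

$$1<\theta^{2M}<1+c\nu. \tag{5.5}$$

Let $m_i\geqslant k_i$ maximize $\theta^{-m}\|g_m\|$ over $m\geqslant k_i$, and set $r_i=\|g_{m_i}\|$. Then $r_i\to0$ and $\|g_{k_i}\|/r_i\to0$. By (5.4), $m_i-k_i\to\infty$. For $j\geqslant k_i-m_i$ we have

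$$\|g_{m_i+j}\|\leqslant\theta^jr_i,\qquad \operatorname{dist}(x_{m_i+j},x_{k_i})\leqslant\frac{C\theta^j}{\theta-1}\,r_i.$$

Use normal coordinates centered at $x_*$. Along a diagonal subsequence, $(x_{m_i+j}-x_{k_i})/r_i$ tends to a vector $v_j$ for each $j\in\mathbb Z$, and $v_j\to0$ as $j\to-\infty$. Since $\|g_{k_i}\|=o(r_i)$, Taylor's formula at $x_{k_i}$ gives

$$\frac{\|g_{m_i+j}\|}{r_i}\to\|Hv_j\|,\qquad \frac{f(x_{m_i+j})-f(x_{k_i})}{r_i^2}\to q(v_j).$$

Setting $Q_j=\max_{j-M<l\leqslant j}q(v_l)$, we obtain

$$\|Hv_0\|=1,\qquad \|Hv_j\|\leqslant\theta^j,\qquad q(v_{j+1})\leqslant Q_j-c\|Hv_j\|^2. \tag{5.6}$$

The sequence $Q_j$ is nonincreasing and tends to $0$ as $j\to-\infty$. Hence $q(v_j)\leqslant Q_j\leqslant0$ for all $j$.

By (5.6), $q(v_1)<0$. If $q(v_j)<0$, then $Hv_j\neq0$, so $q(v_{j+1})<0$. Therefore $Q_M<0$.

Next, $\|Hv_j\|^2\geqslant\nu|q(v_j)|\geqslant\nu|Q_j|$, so (5.6) gives $q(v_{j+1})\leqslant(1+c\nu)Q_j$. It follows that $Q_{j+M}\leqslant(1+c\nu)Q_j$. Hence

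$$\theta^{2lM}\geqslant\|Hv_{lM}\|^2\geqslant\nu(1+c\nu)^{l-1}|Q_M|,\qquad l=1,2,\dots,$$

which contradicts (5.5). □

**LEMMA 5.3.** *Consider a run with $\mathcal M^{(x_0)}$ compact and $d_k=-g_k+w_k$, where $\|w_k\|\leqslant\|g_k\|/2$. Let $\mu>0$ and $\theta=(1+\bar\alpha\mu)^{1/3}$. There exists $C'$, depending on the run and on $\mu$, with the following property. For each $k$ and each unit eigenvector $v$ of $H_k$ with eigenvalue at most $-\mu$,*

$$\Big|\langle g_k,v\rangle-\sum_{j\geqslant0}\beta_j\langle w_{k+j},v\rangle\Big|\leqslant C'\|g_k\|^2 \tag{5.7}$$

*for some weights with $\beta_0\geqslant1-\theta^{-3}$ and $0<\beta_j\leqslant\theta^{-3j}$.*

*Proof.* Condition (5.3) holds with $c_1=1/2$ and $c_2=3/2$. Let $H_kv=-\hat\mu v$ and $u_j=\langle g_{k+j},v\rangle$. By (2.3) and Lemma 5.2,

$$u_{j+1}=(1+\hat\mu\alpha_{k+j})u_j-\hat\mu\alpha_{k+j}\langle w_{k+j},v\rangle+\varepsilon_j,\qquad |\varepsilon_j|\leqslant C''\theta^{2j}\|g_k\|^2,$$

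where $C''$ is independent of $k$, $j$ and $v$. Let $\Pi_j=\prod_{l=0}^j(1+\hat\mu\alpha_{k+l})\geqslant\theta^{3(j+1)}$ and $\beta_j=\hat\mu\alpha_{k+j}/\Pi_j$. These weights satisfy the stated bounds.

Divide the recurrence by $\Pi_j$ and sum over $j$. Since $u_j$ is bounded, we get

$$u_0=\sum_{j\geqslant0}\beta_j\langle w_{k+j},v\rangle-\sum_{j\geqslant0}\varepsilon_j/\Pi_j.$$

The last sum has modulus at most $C''\|g_k\|^2\sum_j\theta^{-j}$. □

Formula (5.7) is a Lyapunov-Perron sum, a classical device that is also used for saddle avoidance in [19]. The repeated trials in the next proof are in the spirit of [17].

*Proof* (of Theorem 5.1). (i) If a stationary iterate is reached, keep $x_k$ constant from then on and continue to draw $\zeta_k$.

Fix $\mu>0$ and an integer $J\geqslant1$. Let $S_k$ be the event that the least eigenvalue of $H_k$ is at most $-\mu$. Let $v_k$ be an $\mathcal F_k$-measurable unit eigenvector for the least eigenvalue, with $\langle g_k,v_k\rangle\geqslant0$. Define

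$$E_k=S_k\cap\big\{\langle\zeta_{k+j},v_k\rangle\leqslant-\tfrac12\text{ for }0\leqslant j<J\big\}\in\mathcal F_{k+J}.$$

The transport of $v_k$ to $x_{k+j}$ is $\mathcal F_{k+j}$-measurable. Hence $\mathbb P(E_k\mid\mathcal F_k)=\pi_0^J$ on $S_k$, where $\pi_0>0$ depends only on the dimension.

Lévy's conditional Borel-Cantelli lemma [21, Sec. 12.15] states that, for an adapted sequence of events, almost surely infinitely many occur whenever the sum of their conditional probabilities diverges. Apply it to each residue class of $k$ modulo $J$. We find that, almost surely, if $S_k$ occurs infinitely often then so does $E_k$. This holds simultaneously for all $J$ and all rational $\mu>0$.

Take a realization with this property and with no stationary iterate. Suppose that it has a strict saddle as a limit point. Then $S_k$ occurs infinitely often for some rational $\mu>0$. Let $\theta$ and $C'$ be given by Lemma 5.3, and $\kappa$ by Lemma 5.2. By (5.1),

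$$\rho(\|g_{k+j}\|)\leqslant\kappa^2\theta^{2j}\rho(\|g_k\|).$$

Choose $J$ such that $\kappa^2\sum_{j\geqslant J}\theta^{-j}\leqslant(1-\theta^{-3})/4$. Whenever $E_k$ occurs, (5.7) gives

$$0\leqslant\langle g_k,v_k\rangle\leqslant-\frac{1-\theta^{-3}}4\,\rho(\|g_k\|)+C'\|g_k\|^2.$$

The right-hand side is negative for all large $k$, a contradiction.

(ii) Choose $\varepsilon>0$ so small that $t_1=\varepsilon a$ and $t_2=\varepsilon b$ satisfy

$$t_2<\min\{1,2(1-\gamma)\},\qquad \frac{1+t_2}{(1-t_2)^2}\leqslant\frac54.$$

Let $f$ be smooth and coercive, with

$$f(p,q)=\varepsilon\big(\tfrac12p^2-\tfrac12q^2+\Lambda p^2q\big)$$

near the origin, where $\Lambda>0$ will be chosen below. The origin is a nondegenerate strict saddle.

Write $q=\Lambda p^2Y$, with $Y\in[0,1]$ and $p>0$ small. The gradient is $\varepsilon\,(p+O(p^3),\ \Lambda p^2(1-Y))$. For small $p$, the perturbation has norm at most $C_0p^2$, with $C_0$ independent of $\Lambda$.

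Consider a trial step $\lambda\in\{a,b\}$ and set $t=\varepsilon\lambda$. The step changes $f$ by $-\varepsilon t(1-t/2)p^2+O(p^3)$, while $\gamma\lambda\langle g,d\rangle=-\varepsilon t\gamma p^2+O(p^3)$. So it is accepted for small $p$. The new point satisfies

$$p^+=p\,(1-t+O(p)),\qquad Y^+=Y+m(t)\Big(Y-\frac1{3-t}\Big)+\text{error},$$

where $m(t)=(1+t)/(1-t)^2-1\in(0,1/4]$. The error has modulus at most $C_1/\Lambda+O(p)$, uniformly in the perturbation, with $C_1$ independent of $\Lambda$.

Let $Y_i=1/(3-t_i)$, $\Delta=Y_2-Y_1>0$ and $I=[Y_1+\Delta/4,\ Y_2-\Delta/4]$. Use $\lambda=a$ when $Y$ lies in the lower half of $I$, and $\lambda=b$ otherwise.

Apart from the error, $Y$ moves in the direction of the midpoint of $I$, by an amount between $m(t_1)\Delta/4$ and $\Delta/8$. It therefore lands in $I$, at distance at least $m(t_1)\Delta/4$ from both endpoints. Choose first $\Lambda$ large and then $p_0$ small. For $0<p<p_0$ and $Y\in I$, we then have $Y^+\in I$ and $0<p^+\leqslant(1-t_1/2)p$, whatever the perturbation. This region has nonempty interior, and every realization starting in it converges to the origin. □

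## 6. The Riemannian Barzilai-Borwein method

The globalized Riemannian BB algorithm [8, Algorithm 1] takes $d_k=-g_k$. Its trial step $\lambda_{k+1}$ is the projection of $\langle s_k,s_k\rangle/\langle s_k,y_k\rangle$ onto $[a,b]$ if $\langle s_k,y_k\rangle>0$, and is $b$ otherwise. Our results use only the bounds on $\lambda_k$, so this quotient may be computed with any vector transport.

**COROLLARY 6.1.** *Let $\mathcal M^{(x_0)}$ be compact, use the BB trial steps, and consider sequences with no stationary iterate.*

*(i) For the unmodified algorithm and any $\mu>0$, the projection of $g_k$ onto the eigenspaces of $H_k$ with eigenvalues at most $-\mu$ has norm $O(\|g_k\|^2)$.*

*(ii) If the probes are inserted with a bounded number of ordinary iterations between them, every limit point is second-order stationary.*

*(iii) With the directions (5.2) and $\rho(t)=\frac12\min\{t,t^p\}$, $1\leqslant p<2$, the conclusion of (ii) holds almost surely.*

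*If all stationary points in $\mathcal M^{(x_0)}$ are nondegenerate, then the sequence converges to a strict local minimizer in case (ii), and does so almost surely in case (iii).*

*Proof.* For (i), apply Lemma 5.3 with $w_k=0$ to an orthonormal basis of eigenvectors of these eigenspaces. For (ii), Lemma 3.2 gives $\|s_k\|\to0$, so (e) holds and Theorem 3.1 applies. Part (iii) follows from Theorem 5.1.

In the nondegenerate case there are finitely many stationary points in $\mathcal M^{(x_0)}$. Since $\operatorname{dist}(x_k,x_{k+1})\to0$, the sequence converges to one of them. The Hessian there is positive semidefinite and nonsingular. □

## 7. Conclusions

We have strengthened the convergence theorem of [8] from first-order to second-order stationarity of all limit points. The price is an arbitrarily small relative tilt of the gradient in recurring blocks of iterations. The rule is deterministic and works from every starting point, provided that no iterate is exactly stationary.

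When arbitrary trial steps must be accommodated, and under the hypotheses of Theorems 4.1 and 5.1, the threshold size of the perturbation is linear in the gradient norm for deterministic first-order rules and quadratic for random ones.

The results are asymptotic, and we give no iteration bounds or numerical tests. The counterexamples use specially chosen trial steps. Whether smaller perturbations suffice for the BB trial step itself remains open.

## References

[1] M. A. Abramson and C. Audet, *Convergence of mesh adaptive direct search to second-order stationary points*, SIAM J. Optim., 17 (2006), pp. 606–619.

[2] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*, Princeton University Press, 2008.

[3] J. Barzilai and J. M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal., 8 (1988), pp. 141–148.

[4] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.

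[5] C. Criscitiello and N. Boumal, *Efficiently escaping saddle points on manifolds*, in Advances in Neural Information Processing Systems 32, 2019.

[6] M. C. Ferris, S. Lucidi, and M. Roma, *Nonmonotone curvilinear line search methods for unconstrained optimization*, Comput. Optim. Appl., 6 (1996), pp. 117–136.

[7] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal., 23 (1986), pp. 707–716.

[8] B. Iannazzo and M. Porcelli, *The Riemannian Barzilai-Borwein method with nonmonotone line search and the matrix geometric mean computation*, IMA J. Numer. Anal., 38 (2018), pp. 495–517.

[9] X. Jia and K. Wang, *Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka-Łojasiewicz property*, arXiv:2612.50481.

[10] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, *How to escape saddle points efficiently*, in Proceedings of the 34th International Conference on Machine Learning, 2017.

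[11] C. Kanzow and L. Lehmann, *A nonmonotone descent method for optimization problems defined by upper-$\mathcal C^2$ functions over submanifolds*, arXiv:2605.26909.

[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program., 176 (2019), pp. 311–337.

[13] T. S. Motzkin and I. J. Schoenberg, *The relaxation method for linear inequalities*, Canad. J. Math., 6 (1954), pp. 393–404.

[14] A.-A. Muşat and N. Boumal, *Gradient descent avoids strict saddles with a simple line-search method too*, arXiv:2507.13804.

[15] A.-A. Muşat and N. Boumal, *A non-autonomous center-stable set theorem for saddle avoidance in optimization*, arXiv:2603.02782.

[16] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] R. Pemantle, *Nonconvergence to unstable points in urn models and stochastic approximations*, Ann. Probab., 18 (1990), pp. 698–712.

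[18] Y. Qian, T. Tao, S. Pan, and H. Qi, *GLL-type nonmonotone descent methods revisited under Kurdyka-Łojasiewicz property*, arXiv:2504.11385.

[19] J. Qiu, B. Ma, A. Milzarek, and J. Zhang, *Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov-Perron framework*, arXiv:2608.03001.

[20] M. Raydan, *The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem*, SIAM J. Optim., 7 (1997), pp. 26–33.

[21] D. Williams, *Probability with Martingales*, Cambridge University Press, 1991.

[22] Y. Xu, R. Jin, and T. Yang, *First-order stochastic algorithms for escaping from saddle points in almost linear time*, in Advances in Neural Information Processing Systems 31, 2018.
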